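# A second-moment proof of the asymptotic properties of the constrained minimum criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The constrained minimum criterion selects the sparsest least squares fit that passes a likelihood-ratio constraint at confidence level $\gamma$. For Gaussian linear models of fixed dimension with regular designs, Tsao proved that the selected estimator is consistent and that it classifies every variable correctly with asymptotic probability at least $\gamma$. We give a simpler proof. Taking expectations in the constraint bounds the mean squared error, and both conclusions follow from this bound by Markov's inequality and counting. The proof needs no probabilistic limit theorem, no preliminary consistency result and no analysis of a shrinking confidence region. Its only asymptotic requirement on the design is that the smallest eigenvalue of $X^TX$ tend to infinity.

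**MSC 2020 subject classifications:** Primary 62J05; Secondary 62F12.

**Keywords:** Best subset selection; Constrained minimum criterion; Markov's inequality.

## 1 Introduction

Let the observations follow the Gaussian linear model

$$
y=X\beta^t+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I), \tag{1}
$$

where $X=[\mathbf 1,x_1,\dots,x_p]$ is a non-random $n\times q$ matrix of rank $q=p+1<n$, and $\beta^t=(\beta^t_0,\dots,\beta^t_p)^T$ and $\sigma>0$ are unknown. The task is to find the active variables, namely the $x_j$ with $\beta^t_j\ne0$.

For this task, Tsao (2019) introduced the constrained minimum criterion (CMC), which takes the sparsest least squares fit in the $100\gamma\%$ confidence ellipsoid for $\beta^t$. The main result of that paper is its Theorem 2.1. It says that, for fixed $p$ and $\gamma$ and under two design conditions, the CMC estimator is consistent and identifies the active variables with asymptotic probability at least $\gamma$. Tsao (2021) treats levels tending to one, and Tsao (2024a, 2024b) treats more general regression models.

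The proofs in these four papers, which are the only ones we know, share a plan. The centre of the confidence region converges to $\beta^t$, and the region shrinks uniformly around its centre. Hence, with probability tending to one, no vector in the region omits an active variable. This event is then intersected with the event that the region covers $\beta^t$. The most compact version, in Tsao (2024a), takes the first two steps as assumptions.

Our proof replaces the three limiting steps by one expectation. The constraint bounds the squared error of the selected vector by two sums of squares whose means are known exactly. The statement about selection is then a consequence of this error bound.

Several ingredients come from earlier work. The $F$ calibration, the quadratic form of the likelihood ratio, and the observation that the true model satisfies the constraint whenever $\beta^t$ does are in Tsao (2019). Measuring the cost of an omitted variable by the smallest active coefficient is standard, and is explicit in Tsao (2024b). Donoho (1988) developed the principle that minimizing complexity over a confidence set gives a lower confidence bound for the true complexity. Bounding the error of a residual-constrained sparse fit through the triangle inequality is familiar from Donoho, Elad and Temlyakov (2006). Our contribution is the shorter route from these ingredients to the theorem.

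Section 2.1 defines the criterion and contains the whole proof. Section 2.2 derives two further consequences, and Section 3 compares the proof with the earlier ones.

## 2 Asymptotic properties of the constrained minimum criterion

### 2.1 The criterion and its main theorem

Write $\|\cdot\|$ for the Euclidean norm and $H$ for the orthogonal projection onto the column space of $X$. The residual mean square and the estimated likelihood ratio are

$$
\hat\sigma^2=\frac{\|y-Hy\|^2}{n-q},\qquad
h(\beta)=\frac{\|y-X\beta\|^2-\|y-Hy\|^2}{\hat\sigma^2}.
$$

Let $S(\beta)=\{1\le j\le p:\beta_j\neq0\}$, so that $S=S(\beta^t)$ is the true model. For $M\subseteq\{1,\dots,p\}$, let $\hat\beta_M$ minimize $\|y-X\beta\|$ subject to $S(\beta)\subseteq M$. For $\gamma\in(0,1)$, put

$$
\kappa=qF_{\gamma,q,n-q}, \tag{2}
$$

where $F_{\gamma,q,n-q}$ is the $\gamma$-quantile of the $F_{q,n-q}$ distribution.

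> **Constrained minimum criterion** (Tsao, 2019). Among the fits $\hat\beta_M$ with $h(\hat\beta_M)\le\kappa$, select one for which $|S(\hat\beta_M)|$ is smallest.

The full model has $h=0$, so a selection exists. We call it $b$; it is $\hat\beta_{\gamma,n}$ in Tsao's notation. Tsao breaks ties by likelihood, but any measurable rule will do. The event that all variables are correctly classified is $\{S(b)=S\}$.

With $x_{ri}$ denoting the $i$th row of $X$, the design conditions of Tsao (2019) are

$$
\frac1nX^TX\to D\ \text{ with $D$ positive definite},\qquad
\frac1n\max_{1\le i\le n}\|x_{ri}\|^2\to0. \tag{3}
$$

Let $\lambda_n$ be the smallest eigenvalue of $X^TX$. The first condition in (3) gives $\lambda_n/n$ a positive limit, so $\lambda_n\to\infty$. Finally, let $\delta=\min_{j\in S}|\beta^t_j|$, with $\delta=\infty$ if $S$ is empty. Tsao's theorem is statement (6) below under conditions (3).

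**Theorem 2.1** *In model (1), let $n\ge q+3$, let $\kappa$ be given by (2), and put $r_n=2\sigma^2(q+\kappa)/\lambda_n$. Then*

$$
E\|b-\beta^t\|^2\le r_n, \tag{4}
$$

$$
P\{S(b)=S\}\ge\gamma-r_n/\delta^2. \tag{5}
$$

*Suppose further that $p,\beta^t,\sigma,\gamma$ are fixed and that $\lambda_n\to\infty$, as is the case under (3). Then $r_n\to0$, and therefore*

$$
b\xrightarrow{p}\beta^t\qquad\text{and}\qquad\liminf_{n\to\infty}P\{S(b)=S\}\ge\gamma. \tag{6}
$$

**Proof.** Since $Hy=X\beta^t+H\varepsilon$, Pythagoras' theorem gives

$$
\hat\sigma^2h(\beta)=\|Hy-X\beta\|^2=\|H\varepsilon-X(\beta-\beta^t)\|^2. \tag{7}
$$

Take an orthonormal basis whose first $q$ vectors span the column space of $X$. In this basis $\varepsilon$ has independent $N(0,\sigma^2)$ coordinates, $\|H\varepsilon\|^2$ is the sum of squares of the first $q$, and $\hat\sigma^2$ is the mean square of the rest. Thus $E\|H\varepsilon\|^2=q\sigma^2$, $E\hat\sigma^2=\sigma^2$ and $h(\beta^t)/q\sim F_{q,n-q}$.

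By (7), the constraint $h(b)\le\kappa$ and the inequality $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$,

$$
\lambda_n\|b-\beta^t\|^2\le\|X(b-\beta^t)\|^2\le2\|H\varepsilon\|^2+2\kappa\hat\sigma^2. \tag{8}
$$

Taking expectations proves (4).

If $h(\beta^t)\le\kappa$, then $h(\hat\beta_S)\le h(\beta^t)\le\kappa$ by least squares, so $|S(b)|\le|S|$ by the choice of $b$. In that case either $S(b)=S$, or $b_j=0$ for some $j\in S$ and hence $\|b-\beta^t\|\ge\delta$. By (4) and Markov's inequality,

$$
P\{S(b)\ne S\}\le P\{h(\beta^t)>\kappa\}+P\{\|b-\beta^t\|\ge\delta\}\le1-\gamma+r_n/\delta^2, \tag{9}
$$

which is (5).

Lastly, $F_{q,n-q}$ has mean $(n-q)/(n-q-2)\le3$, so Markov's inequality gives $(1-\gamma)\kappa\le Eh(\beta^t)\le3q$. Hence $r_n\le8\sigma^2q/\{(1-\gamma)\lambda_n\}\to0$, and (6) follows from (4) and (5). $\square$

As in Tsao's statement of the criterion, the intercept above is always fitted and is not one of the variables being classified. If $\beta^t_0\neq0$, consistency gives $P(b_0\ne0)\to1$, so (6) also holds when zero patterns are compared in all $q$ positions. If the intercept is itself subject to selection, the same proof applies with the index set $\{0,\dots,p\}$.

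### 2.2 Increasing levels and the limiting selection probability

The next two results are not needed for Theorem 2.1. Both use the fact that

$$
S(b)=S\quad\text{implies}\quad b=\hat\beta_S. \tag{10}
$$

Indeed, $b$ then lies in the model $S$ and minimizes the residual sum of squares over a model containing $S$. The minimizer over the model $S$ is unique because $X$ has full rank.

Since (4) and (5) hold at each sample size, the level may depend on $n$. This recovers Corollary 2.1 of Tsao (2019) and the consistency theorem of Tsao (2021).

**Corollary 2.1** *In model (1), fix $p,\beta^t,\sigma$. Suppose that $\lambda_n\to\infty$, $\gamma_n\to1$ and $F_{\gamma_n,q,n-q}=o(\lambda_n)$; under (3), the last condition reads $F_{\gamma_n,q,n-q}=o(n)$. Then the CMC estimator at level $\gamma_n$ satisfies*

$$
b\xrightarrow{p}\beta^t,\qquad Eb\to\beta^t,\qquad P\{S(b)=S\text{ and }b=\hat\beta_S\}\to1.
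$$

**Proof.** The assumptions give $r_n\to0$. The first two claims follow from (4), since $\|Eb-\beta^t\|^2\le E\|b-\beta^t\|^2$. The third follows from (5) and (10). $\square$

Asymptotic unbiasedness would not follow from convergence in probability alone, but the second-moment bound supplies it directly.

For a fixed level, Tsao (2019) writes that the selection probability is at least $\gamma$ as $n\to\infty$, and the proof there establishes the lower limit in (6). One could also read the statement as asserting that the limit exists, or that the inequality holds for all large $n$. Both readings are true.

**Corollary 2.2** *In model (1), fix $p,\beta^t,\sigma,\gamma$ and suppose that $\lambda_n\to\infty$. Let $d=p-|S|$, and let $c$ be the $\gamma$-quantile of $\chi^2_q$. With the convention $\chi_0^2=0$,*

$$
\lim_{n\to\infty}P\{S(b)=S\}=P(\chi^2_d\le c)>\gamma.
$$

**Proof.** Let $G=\{h(\hat\beta_S)\le\kappa\}$. The counting argument before (9) needs only $G$, and by (10) correct classification implies $G$. Hence

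$$
P(G)-r_n/\delta^2\le P\{S(b)=S\}\le P(G).
$$

Let $H_S$ be the orthogonal projection onto the span of $\mathbf 1$ and the active variables. Then $X(\hat\beta_S-\beta^t)=H_S\varepsilon$, so (7) gives

$$
\hat\sigma^2h(\hat\beta_S)=\|(H-H_S)\varepsilon\|^2\sim\sigma^2\chi^2_d.
$$

The variance of $\hat\sigma^2$ is $2\sigma^4/(n-q)$, so $\hat\sigma^2\xrightarrow{p}\sigma^2$. It follows that $h(\hat\beta_S)\xrightarrow{d}\chi^2_d$ and $h(\beta^t)\xrightarrow{d}\chi^2_q$. The second limit gives $\kappa\to c$, because the $\chi^2_q$ distribution function is continuous and strictly increasing on $(0,\infty)$. Thus $P(G)\to P(\chi_d^2\le c)$, while $r_n\to0$. Finally, $d<q$ gives $P(\chi^2_d\le c)>P(\chi^2_q\le c)=\gamma$. $\square$

The distribution of $h(\hat\beta_S)$ is the classical extra-sum-of-squares calculation, which also underlies the model confidence sets of Ferrari and Yang (2015). The strict inequality agrees with the simulations of Tsao (2024a) for a closely related criterion, where the lower bound was often found to be loose.

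## 3 Concluding remarks

The earlier proofs are already brief on the page, because they quote or assume several asymptotic facts. The proof of Theorem 2.1 does without them.

1. **No preliminary asymptotics.** Tsao (2019, 2021) starts from the consistency and asymptotic normality of the full least squares estimator, and the detailed proof of 2021 also uses the consistency of $\hat\sigma^2$. The two means $E\|H\varepsilon\|^2=q\sigma^2$ and $E\hat\sigma^2=\sigma^2$ take their place. The second condition in (3) is never used.
2. **No limit statement about the confidence region.** All four earlier proofs need the region to shrink uniformly. They then show that an event concerning the zeros of all its members has probability tending to one. Here the error is bounded for the selected vector alone.
3. **One estimate for both conclusions.** The earlier proofs establish consistency and then return to the region to treat selection. Here (9) deduces the selection bound from (4).

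The argument also gives explicit finite-sample bounds, whose constants we have not tried to optimize. It relies on the exact identity (7) and on the Gaussian $F$ calibration, so it does not replace the results of Tsao (2024a, 2024b) for generalized linear models.

## References

[1] **Donoho, D. L.** (1988). One-sided inference about functionals of a density. *Ann. Statist.*, **16**, 1390–1420.

[2] **Donoho, D. L., Elad, M. and Temlyakov, V. N.** (2006). Stable recovery of sparse overcomplete representations in the presence of noise. *IEEE Trans. Inform. Theory*, **52**, 6–18.

[3] **Ferrari, D. and Yang, Y.** (2015). Confidence sets for model selection by $F$-testing. *Statist. Sinica*, **25**, 1637–1658.

[4] **Tsao, M.** (2019). A constrained minimum criterion for variable selection. Preprint, early version of arXiv:1911.03873.

[5] **Tsao, M.** (2021). A constrained minimum method for model selection. *Stat*, e387. Cited from the later version of arXiv:1911.03873, titled "A constrained minimum criterion for model selection".

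[6] **Tsao, M.** (2024a). Regression model selection via log-likelihood ratio and constrained minimum criterion. *Canad. J. Statist.*, **52**, 195–211. arXiv:2107.08529.

[7] **Tsao, M.** (2024b). Sparse maximum likelihood estimation for regression models. arXiv:2403.09081.
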